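# MINIMAX ESTIMATION OF KRONECKER-STRUCTURED COVARIANCE MATRICES UNDER ARBITRARY PATTERNS OF MISSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A covariance matrix that is a sum of $r$ Kronecker products, with factors of orders $d_1\le d_2$, is to be estimated from $n$ incomplete Gaussian vectors. Let $n_*$ be the least number of vectors in which a pair of coordinates is jointly observed. We show that permuted rank-penalized least squares has square error of order at most $rd_2^2/n_*$ for every $n_*\ge1$. This improves the bound of Zamanighomi, Wang and Giannakis by a factor $\max(n,d_2^2)/n_*$. We then determine the minimax risk of each individual pattern of misses, up to universal constants, when $r\ge3$ and $n_*\ge\min(rd_2,d_1d_2)$. The risk is an explicit function of the pairwise sample sizes, and one singular value decomposition attains it. The condition on $n_*$ cannot be weakened. For balanced patterns, including independent misses at a common rate, we obtain the minimax rate for all ranks and sample sizes.

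*Index Terms*— covariance estimation, Kronecker product, missing data, minimax risk, matrix chaos

## 1. INTRODUCTION

Covariance matrices of space-time and multi-antenna data are often close to short sums of Kronecker products. Such data are rarely complete, and the losses are rarely uniform. One sensor may fail most of the time while the others hardly ever do. A useful error bound should therefore depend on where the misses occur as well as on their number.

For complete data, Tsiligkaridis and Hero [12] introduced permuted rank-penalized least squares (PRLS), based on the rearrangement of [14]. Puchkin and Rakhuba [11] replaced the dimensions in their bound by effective ranks when the factors are positive semidefinite, and [9] treats tensor-train models. These results do not allow misses. With misses, rates are known for low-rank matrices [8], bandable and sparse matrices [5], and a single Kronecker product [16].

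The closest work is that of Zamanighomi, Wang and Giannakis [15], who extended PRLS to arbitrary patterns. When the covariance has spectral norm $\kappa$, their square error (SE) bound is at best of order
$$\kappa^2\,\frac{r d_2^2}{n_*}\cdot\frac{\max(n,d_2^2)}{n_*}.\tag{1}$$
We know of no sharper bound for this problem and of no matching lower bound.

This paper removes the last factor in (1). It then replaces $rd_2^2/n_*$ by a quantity $\psi_r$ that depends on the whole pattern, and proves that $\kappa^2\psi_r$ is the minimax rate. The spectral norm of the permuted error, on which [11, 12, 15] rely, does not suffice for this. We instead control the amount by which all singular values exceed a threshold.

Several ideas are borrowed. Bounding matrix moments through raising and lowering operators on Hermite polynomials is the Fock space method, developed for matrix concentration in [1]. The splitting of a variance profile into layers follows Latała, van Handel and Youssef [7]. Their formula for matrices with independent Gaussian entries, which refines [3], is the model for $\psi_1$. Our entries are dependent quadratic forms, and the general inequalities of [2] for such matrices contain polylogarithmic terms that we must avoid. The oracle inequalities follow the arguments of [4, 6].

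*Notation:* We write $\sigma_j(X)$ for the singular values of $X$ in decreasing order. The spectral, Frobenius and nuclear norms are $\|X\|_\infty$, $\|X\|_F$ and $\|X\|_*$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Throughout, $d=d_1d_2$ and $2\le d_1\le d_2$; the ordering loses no generality. Coordinates of $\mathbb R^d$ are pairs $a=(i,j)$, $b=(k,l)$ in $[d_1]\times[d_2]$. The permutation map $\mathcal P:\mathbb R^{d\times d}\to\mathbb R^{d_1^2\times d_2^2}$ moves entry $(a,b)$ to row $(i,k)$ and column $(j,l)$. For $\lambda\ge0$, put
$$\delta_\lambda(X)=\min_{\|X'\|_\infty\le\lambda}\|X-X'\|_F=\Big(\sum_j(\sigma_j(X)-\lambda)_+^2\Big)^{1/2}.$$
This function is convex and 1-Lipschitz in the Frobenius norm, and $\delta_{\lambda+\lambda'}(X+X')\le\delta_\lambda(X)+\delta_{\lambda'}(X')$.

## 2. SYSTEM MODEL

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(0,\Sigma_0)$ vectors, where $\|\Sigma_0\|_\infty\le\kappa$. We observe diagonal 0–1 matrices $\Gamma_t$ and the vectors $\mathbf z_t=\Gamma_t\mathbf x_t$. The pattern $(\Gamma_t)$ is fixed and arbitrary. Random patterns independent of the data are covered by conditioning. Patterns that depend on the data are excluded, since the estimator (2) below can then be biased.

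A matrix $\Sigma$ is a sum of $r$ products $A_s\otimes B_s$ exactly when $\operatorname{rank}\mathcal P(\Sigma)\le r$. For $1\le r\le d_1^2$, define
$$\mathcal F_r=\{\Sigma:0\preceq\Sigma\preceq\kappa I,\ \operatorname{rank}\mathcal P(\Sigma)\le r\},\qquad \mathcal M_r=\inf_{\hat\Sigma}\sup_{\Sigma_0\in\mathcal F_r}\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2 .$$

Let $n_{ab}=\sum_t\Gamma_t(a,a)\Gamma_t(b,b)$ and $n_*=\min_{a,b}n_{ab}$. Except in Theorem 4(ii), we assume $n_*\ge1$. The unbiased estimator of [15] is
$$\hat\Sigma_n(a,b)=\frac1{n_{ab}}\sum_t\mathbf z_t(a)\mathbf z_t(b).\tag{2}$$
Set $\hat P_n=\mathcal P(\hat\Sigma_n)$ and $P_0=\mathcal P(\Sigma_0)$. The generalized PRLS estimator of [15] is $\hat\Sigma_n^\gamma=\mathcal P^{-1}(\hat P_n^\gamma)$, where
$$\text{(P1)}\qquad \hat P_n^\gamma=\arg\min_P\ \|\hat P_n-P\|_F^2+\gamma\|P\|_* .$$

The pattern enters our bounds through the *profile* $V=\mathcal P\big((v_{ab})\big)$, where $v_{ab}=1/n_{ab}$. Let $R_j$, $R'_j$ and $v_{(j)}$ be its row sums, column sums and entries, each in decreasing order. Define
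$$\psi_r=\sum_{j\le r}(R_j+R_j')+r\max_{1\le j\le d^2}v_{(j)}\log\Big(1+\frac jr\Big),\qquad \omega=1+\frac{d_2}{n_*},\tag{3}$$
and $\psi_0=0$. Then $\psi_r$ is nondecreasing, $\psi_r/r$ is nonincreasing, and $1/n_*\le\psi_r\le Crd_2^2/n_*$ for $r\ge1$. Note that $\omega\le2$ as soon as $n_*\ge d_2$.

For unknown $r$ we also consider $\tilde\Sigma_n=\mathcal P^{-1}(\tilde P_n)$, where
$$\text{(P2)}\qquad \tilde P_n\in\arg\min_P\ \|\hat P_n-P\|_F^2+A\kappa^2\omega\,\psi_{\operatorname{rank}P}$$
and $A$ is a universal constant fixed in Section 4. Problem (P1) is solved by soft thresholding the singular values of $\hat P_n$, and (P2) by truncating them.

## 3. SPECTRAL NORM BOUND

This section controls the singular values of $D_n=\hat P_n-P_0$. No Kronecker structure is assumed.

**Theorem 1.** *Let $\tau\ge1$, $\lambda_r=560\kappa\sqrt{\omega\psi_r/r}$ and $\eta_\tau=\tau\omega\psi_1+\tau^2/n_*^2$.*

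*(a) With probability at least $1-e^{-\tau}$,*
$$\|D_n\|_\infty\le C\kappa\Big(\sqrt{\frac{d_2^2+\tau}{n_*}}+\frac\tau{n_*}\Big).$$

*(b) For every $r$, $\ \mathbb E\,\delta_{\lambda_r}(D_n)^2\le C\kappa^2\omega\psi_r$. In particular, $\mathbb E\|D_n\|_\infty^2\le C\kappa^2\omega\psi_1$.*

*(c) With probability at least $1-e^{-\tau}$, simultaneously for all $r$,*
$$\delta_{\lambda_r}(D_n)^2\le C\kappa^2(\omega\psi_r+\eta_\tau).$$

The proof uses three lemmas and two published facts.

**(F1)** [3, Theorems 1.1 and 3.1, Corollary 3.2]. Let $X$ be an $m_1\times m_2$ matrix with entries $b_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent standard Gaussians or independent uniform signs. Then
$$\mathbb E\|X\|_\infty\le C\Big(\max_i\|b_{i\cdot}\|_2+\max_j\|b_{\cdot j}\|_2+\max_{i,j}|b_{ij}|\sqrt{\log\min(m_1,m_2)}\Big).$$
The same holds for symmetric $X$ with independent entries on and above the diagonal.

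**(F2)** [10, Theorem 2.2]. If $F$ is a locally Lipschitz function of a standard Gaussian vector and $q\ge2$, then $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F\|_2\big\|_{L^q}$.

It is convenient to allow any weights $w_{tab}$ and any profile $V$ such that
$$0\le w_{tab}\le v_{ab},\qquad \sum_tw_{tab}\le1.\tag{4}$$
These conditions imply $\sum_tw_{tab}^2\le v_{ab}$. They are preserved when the weights and the profile are both set to zero on a set of entries. For $n\times d$ arrays $g,h$, let
$$M(g,h)=\mathcal P\Big(\big(\textstyle\sum_tw_{tab}\,g_{ta}h_{tb}\big)_{a,b}\Big).$$
We write $M$ when $g,h$ are independent standard Gaussian arrays. With $X=(\mathbf x_t(a))$, put $D=M(X,X)-\mathbb EM(X,X)$. The *standard weights* $w_{tab}=\Gamma_t(a,a)\Gamma_t(b,b)/n_{ab}$ give $D=D_n$.

The first lemma is the usual Gaussian decoupling argument.

**Lemma 1.** *For every convex $\Phi\ge0$, $\ \mathbb E\Phi(D)\le\mathbb E\Phi(2\kappa M)$.*

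*Proof.* Let $X'$ be an independent copy of $X$, and put $Y=(X+X')/\sqrt2$ and $Y'=(X-X')/\sqrt2$. Then $Y,Y'$ are independent copies of $X$, and
$$M(X,X)-M(X',X')=M(Y,Y')+M(Y',Y).$$
Jensen's inequality and convexity give $\mathbb E\Phi(D)\le\mathbb E\Phi(2M(Y,Y'))$. Now add independent $N(0,\kappa I-\Sigma_0)$ vectors to the rows of $Y$ and $Y'$. Since $M(\cdot,\cdot)$ is bilinear, Jensen's inequality applies again and gives the claim. ∎

**Lemma 2.** *Assume (4). Let $K$ be the number of nonzero columns of $V$, let $v$ be its largest entry, and let $S$ be its largest row or column sum. Let $\rho$ be the largest sum of $v_{(i,j),(k,l)}$ over one of the four indices, the other three being fixed. For an integer $p\ge1$, put*
$$B_p=2\sqrt{S+pv}+5(\rho+pv).$$
*Then $\mathbb E\sum_j\sigma_j(M)^{2p}\le KB_p^{2p}$. Moreover, for $\lambda\ge eB_p$,*
$$\mathbb E\,\delta_\lambda(M)^2\le\lambda^2Ke^{-2p}.\tag{5}$$

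*Proof.* Let $H_\mu$ be the orthonormal Hermite polynomials, indexed by arrays $\mu=(\mu_{tij})$ of nonnegative integers. They satisfy
$$g_{tij}H_\mu(g)=\sqrt{\mu_{tij}+1}\,H_{\mu+\mathbf 1_{tij}}(g)+\sqrt{\mu_{tij}}\,H_{\mu-\mathbf 1_{tij}}(g).$$
A dot in place of an index denotes summation over it, and $|\mu|$ is the total degree.

Consider multiplication by $M$ on vector-valued polynomials in $L^2$. An orthonormal basis of inputs consists of the functions $\mathbf e_{(j,l)}H_\mu(g)H_\nu(h)$, and we restrict to $|\mu|,|\nu|\le p$. The operator is a sum $T_{++}+T_{+-}+T_{-+}+T_{--}$. Each part is a sum of *moves*
$$((j,l),\mu,\nu)\ \longmapsto\ ((i,k),\mu',\nu'),\qquad \mu'=\mu\pm\mathbf 1_{tij},\quad\nu'=\nu\pm\mathbf 1_{tkl},$$
with the indicated signs. Moves with zero coefficient are discarded. The moves leaving an input are indexed by $(t,i,k)$, and those entering an output by $(t,j,l)$. Write $w=w_{t,(i,j),(k,l)}$.

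We use the Schur test in the following form, which is an instance of Cauchy–Schwarz. Suppose each squared coefficient factors as $\alpha\beta$ with $\alpha,\beta\ge0$. If $\alpha$ sums to at most $A_1$ over the moves leaving any input, and $\beta$ sums to at most $A_2$ over the moves entering any output, then the operator has norm at most $\sqrt{A_1A_2}$.

*The part $T_{++}$.* The squared coefficient is $w^2\mu'_{tij}\nu'_{tkl}$. With the convention $0/0=0$, define
$$Z_{ik}(\mu,\nu)=\sum_{s=1}^n\frac{\mu_{si\cdot}\,\nu_{sk\cdot}}{\mu_{s\cdot\cdot}},\qquad\text{so that}\quad\sum_{i,k}Z_{ik}(\mu,\nu)\le|\nu|\le p.$$
Take
$$\alpha=w^2\mu'_{t\cdot\cdot}Z_{ik}(\mu',\nu'),\qquad\beta=\frac{\mu'_{tij}\nu'_{tkl}}{\mu'_{t\cdot\cdot}Z_{ik}(\mu',\nu')}.$$
The sum of $\beta$ over $(t,j,l)$ is at most 1. A move changes only the term $s=t$ of $Z_{ik}$, so
$$\alpha\le w^2(1+\mu_{t\cdot\cdot})Z_{ik}(\mu,\nu)+w^2(1+\mu_{ti\cdot})(1+\nu_{tk\cdot}).$$
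Sum over $(t,i,k)$. Since $\sum_tw^2(1+\mu_{t\cdot\cdot})\le v+pv^2$, the first term contributes at most $pv+p^2v^2$. Expand the second term and use
$$\sum_{t,i,k}w^2\le S,\qquad\sum_kw^2\le v\rho,\qquad\sum_iw^2\le v\rho,\qquad w^2\le v^2.$$
It contributes at most $S+2pv\rho+p^2v^2$. Therefore
$$\|T_{++}\|\le\sqrt{S+pv}+\sqrt2(\rho+pv).$$
The adjoint of $T_{--}$ is a restriction of the part $T_{++}$ of $M^T$, so it obeys the same bound.

*The part $T_{+-}$.* The squared coefficient is $w^2\mu'_{tij}\nu_{tkl}$. Take
$$\alpha=w\,\mu'_{\cdot i\cdot}\,\frac{\nu_{tkl}}{\nu_{\cdot\cdot l}},\qquad\beta=w\,\nu_{\cdot\cdot l}\,\frac{\mu'_{tij}}{\mu'_{\cdot i\cdot}}.$$
Here $\mu'_{\cdot i\cdot}=1+\mu_{\cdot i\cdot}$ and $\sum_iw(1+\mu_{\cdot i\cdot})\le\rho+pv$. Summing $\alpha$ first over $i$ and then over $(t,k)$ thus gives at most $\rho+pv$. Likewise $\nu_{\cdot\cdot l}=1+\nu'_{\cdot\cdot l}$, and summing $\beta$ first over $l$ and then over $(t,j)$ gives at most $\rho+pv$. Hence $\|T_{+-}\|\le\rho+pv$. Exchanging $g$ and $h$ gives the same bound for $T_{-+}$.

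Multiplication by $M$ therefore has norm at most $B_p$ on polynomials of degree at most $p$ in each of $g$ and $h$. By symmetry, so does multiplication by $M^T$. Now
$$\operatorname{tr}(M^TM)^p=\sum_y\|\cdots MM^TM\mathbf e_y\|_2^2,$$
with $p$ alternating factors and at most $K$ nonzero terms. Applying the operator bound $p$ times proves the moment bound. Inequality (5) follows from $(s-\lambda)_+^2\le\lambda^2(s/\lambda)^{2p}$. ∎

**Lemma 3.** *For the standard weights and $\theta=\psi_r/r$,*
$$\mathbb E\,\delta_{280\sqrt{\omega\theta}}(M)^2\le C\omega r\theta.$$

*Proof.* We split the entries of $M$ into six parts.

*Step 1: heavy rows and columns.* Remove the $r$ rows and the $r$ columns with the largest sums in $V$. The removed part of $M$ has expected squared Frobenius norm at most $\psi_r=r\theta$.

Regard the remaining rows $x$ and columns $y$ as the vertices of a bipartite graph with edge weights $v_{xy}=V(x,y)$. Every vertex has total weight at most $\theta$. Put $u_m=\exp(4^m)$ for $m\ge0$. By (3), $v_{(j)}\log(1+j/r)\le\theta$ for all $j$. Hence at most $ru_m$ edges have weight above $\theta4^{-m}$.

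*Step 2: layers.* Let $U_0=\emptyset$. Obtain $U_{m+1}$ by adding to $U_m$

- the endpoints of all edges of weight above $\theta4^{-m}$, and
- all vertices whose total weight to $U_m$ exceeds $\theta u_m^{-2}$.

There are at most $u_m^2|U_m|$ vertices of the second kind. Since $3u_m+u_m^3\le u_m^4=u_{m+1}$, induction gives $|U_m|\le ru_m$.

The *level* of a vertex is the least $m$ for which it lies in $U_m$. Isolated vertices can be ignored. Every edge at a vertex of level $m$ has weight at most $16\theta4^{-m}$. If $m\ge2$, the total weight from that vertex to $U_{m-2}$ is at most $\theta u_{m-2}^{-2}$.

*Step 3: levels differing by at most one.* These entries form three matrices, one for each difference $-1,0,1$. Each is block diagonal, with one block for each column level $m$. That block has $K_m\le ru_m$ columns, and $\sum_mK_m\le d_2^2$.

Apply Lemma 2 to the block with $p=p_m=\min(4^m,d_2)$. Its parameters satisfy
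$$S\le\theta,\qquad\rho\le\min(\theta,d_2/n_*)\le\sqrt{\omega\theta},\qquad pv\le\min(16\theta,d_2/n_*)\le4\sqrt{\omega\theta},$$
so $B_p\le34\sqrt{\omega\theta}$. Take $\lambda=34e\sqrt{\omega\theta}$. Since $\delta_\lambda^2$ is additive over blocks, (5) bounds its expectation for each of the three matrices by
$$\lambda^2\sum_mK_me^{-2p_m}\le\lambda^2\Big(r\sum_{m\ge1}e^{-4^m}+d_2^2e^{-2d_2}\Big)\le\lambda^2r.$$

*Step 4: levels differing by at least two.* Let $Y$ be the part of $M$ in which the column level exceeds the row level by at least two. In this step $w$ and $v$ are restricted to these entries. Put $s_y=\sum_xv_{xy}$. Among the columns of level $m\ge3$, each $s_y$ is at most $\theta u_{m-2}^{-2}$, and their sum is at most $\theta ru_{m-2}$. Hence
$$\sum_ys_y^2\le r\theta^2\sum_{m\ge1}u_m^{-1}\le r\theta^2.$$
Next, write
$$\mathbb E\|YY^T-\mathbb EYY^T\|_F^2=\sum_{x,x'}\sum_{y,y'}\operatorname{Cov}(Y_{xy}Y_{x'y},\,Y_{xy'}Y_{x'y'}),$$
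where $x=(i,k)$, $x'=(i',k')$, $y=(j,l)$ and $y'=(j',l')$. There are three cases.

- If $j\ne j'$ and $l\ne l'$, the columns $y$ and $y'$ are independent, and the covariance vanishes.
- If $y=y'$, the covariance is at most $9v_{xy}v_{x'y}$. This follows from Cauchy–Schwarz and $\mathbb EY_{xy}^4=3\,\mathbb E(\sum_tw_{txy}^2h_{tkl}^2)^2\le9v_{xy}^2$.
- If $j=j'$ and $l\ne l'$, the two columns are independent given $g$, and
$$\mathbb E[Y_{xy}Y_{x'y}\mid g]=\mathbf 1\{k=k'\}\sum_tw_{txy}w_{tx'y}\,g_{tij}g_{ti'j}.$$
The covariance is thus at most $2\sum_tw_{txy}w_{tx'y}w_{txy'}w_{tx'y'}$, which is at most $2v_{xy}v_{x'y}/n_*$ by (4). The case $j\ne j'$, $l=l'$ is symmetric.

For each $y$, the last case covers at most $2d_2$ columns $y'$. Therefore
$$\mathbb E\|YY^T-\mathbb EYY^T\|_F^2\le(9+4d_2/n_*)\sum_ys_y^2\le9\omega r\theta^2.$$
The matrix $\mathbb EYY^T$ is diagonal with entries at most $\theta$. By the Hoffman–Wielandt inequality,
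$$\mathbb E\,\delta_{\sqrt\theta}(Y)^2\le\theta^{-1}\,\mathbb E\sum_j(\sigma_j(Y)^2-\theta)_+^2\le9\omega r\theta.$$
The part in which the row level is the larger one is handled by transposition.

The six thresholds add up to $0+102e\sqrt{\omega\theta}+2\sqrt\theta\le280\sqrt{\omega\theta}$. Subadditivity of $\delta$ completes the proof. ∎

*Proof of Theorem 1.* (a) Use Lemmas 1 and 2 with $p=\lceil\tau+\log d_2\rceil\le\tau+d_2$. Markov's inequality gives
$$\mathbb P(\|D_n\|_\infty>2e\kappa B_p)\le d_2^2e^{-2p}\le e^{-\tau}.$$
Now insert $S\le d_2^2/n_*$, $\rho\le d_2/n_*$ and $v=1/n_*$, and use $d_2/n_*\le d_2/\sqrt{n_*}$.

(b) Combine Lemmas 1 and 3. For the second claim, use $\|D_n\|_\infty\le\lambda_1+\delta_{\lambda_1}(D_n)$.

(c) Let $Q_a(h)$ be the $n\times d$ matrix $(w_{tab}h_{tb})_{t,b}$, and let $Q(h)=\max_a\|Q_a(h)\|_\infty$. Then $\|M(g,h)\|_F\le Q(h)\|g\|_F$. The same holds with $g$ and $h$ exchanged, because $w_{tab}=w_{tba}$. Hence the gradient of $F=\delta_{\lambda_r/(2\kappa)}(M)$ has length at most $Q(g)+Q(h)$.

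The variances in a column of $Q_a(h)$ sum to at most $1/n_*\le\psi_1$. Those in a row sum to at most
$$n_*^{-1}\sum_bv_{ab}\le d_1\psi_1/n_*\le\omega\psi_1,$$
since the entries $v_{ab}$ with $a$ fixed lie in $d_1$ rows of $V$. Also $(\log d)/n_*^2\le2\omega\psi_1$. By (F1), $\mathbb E\|Q_a(h)\|_\infty\le C\sqrt{\omega\psi_1}$.

Each $\|Q_a(h)\|_\infty$ is $n_*^{-1}$-Lipschitz in $h$. Applying (F2) with exponent $q+\log d$ to these $d$ functions gives $\|Q(h)\|_{L^q}\le C(\sqrt{\omega\psi_1}+\sqrt q/n_*)$. Applying (F2) to $F$ then gives
$$\|F-\mathbb EF\|_{L^q}\le C\big(\sqrt{q\omega\psi_1}+q/n_*\big).$$
Use Lemma 1 with the convex function $(\delta_{\lambda_r}(\cdot)-2\kappa\mathbb EF)_+^q$, and bound $\mathbb EF$ by Lemma 3. For each $r$ and $q\ge2$, Markov's inequality shows that, with probability at least $1-e^{-q}$,
$$\delta_{\lambda_r}(D_n)^2\le C\kappa^2\big(\omega\psi_r+q\omega\psi_1+q^2/n_*^2\big).\tag{6}$$

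Group the ranks by the integer $m\ge0$ for which $2^m\le\psi_r/\psi_1<2^{m+1}$. Apply (6) to the largest rank $r_m$ of each nonempty group, with $q=\tau+m+1$. The failure probabilities sum to at most $e^{-\tau}$. For $r$ in group $m$,
$$\lambda_r\ge\lambda_{r_m},\qquad\psi_{r_m}\le2\psi_r,\qquad(m+1)\omega\psi_1+(m+1)^2/n_*^2\le C\omega\psi_r.$$
This proves (c). ∎

For fixed $\tau$, part (a) improves the order of Theorem 1 of [15] by a factor $\sqrt{\max(n,d_2^2)/n_*}$. In particular, it contains no term of order $d_2^2/n_*$. We will also need a version for general weights. If (4) holds with all $v_{ab}$ equal to some $v\le1$, then $B_{d_2}\le13d_2\sqrt v$. Lemma 1 and (5) then give
$$\mathbb E\,\delta_{71\kappa d_2\sqrt v}(D)^2\le C\kappa^2d_2^2v.\tag{7}$$

## 4. SE BOUND

We now convert Theorem 1 into bounds on the SE. Let $E_r=\min_{\operatorname{rank}P\le r}\|P-P_0\|_F^2$, which vanishes when $\Sigma_0\in\mathcal F_r$.

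**Theorem 2.** *Let $\|\Sigma_0\|_\infty\le\kappa$, $n_*\ge1$ and $\tau\ge1$.*

*(a) If $\gamma=142\kappa d_2/\sqrt{n_*}$, then*
$$\mathbb E\|\hat\Sigma_n^\gamma-\Sigma_0\|_F^2\le\min_{r\ge1}\Big\{E_r+C\kappa^2\frac{rd_2^2}{n_*}\Big\}.$$

*(b) If $\gamma=2\lambda_r$, then*
$$\mathbb E\|\hat\Sigma_n^\gamma-\Sigma_0\|_F^2\le E_r+C\kappa^2\omega\psi_r,$$
*and with probability at least $1-e^{-\tau}$ the SE is at most $E_r+C\kappa^2(\omega\psi_r+\eta_\tau)$.*

*(c) With probability at least $1-e^{-\tau}$,*
$$\|\tilde\Sigma_n-\Sigma_0\|_F^2\le\min_r\big\{4E_r+C\kappa^2(\omega\psi_r+\eta_\tau)\big\}.$$

The choice in (b) can be much smaller than $\|D_n\|_\infty$. The oracle inequality of [6, 12] requires $\gamma\ge2\|D_n\|_\infty$, so we extend it to all $\gamma$.

**Lemma 4.** *For any input $\hat P_n=P_0+G$ and any $\gamma>0$, the solution of (P1) satisfies*
$$\|\hat P_n^\gamma-P_0\|_F^2\le E_r+\Big(\frac{1+\sqrt2}2\gamma\sqrt r+\delta_{\gamma/2}(G)\Big)^2.$$

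*Proof.* Write $G=G'+G''$ with $\|G'\|_\infty\le\gamma/2$ and $\|G''\|_F=\delta_{\gamma/2}(G)$. Let $P$ attain $E_r$, with compact singular value decomposition $U_1\Lambda U_2^T$. Put $\Pi_s=I-U_sU_s^T$ for $s=1,2$. Then $Z=U_1U_2^T+\frac2\gamma\Pi_1G'\Pi_2$ is a subgradient of the nuclear norm at $P$.

The matrix $G'-\Pi_1G'\Pi_2=U_1U_1^TG'+\Pi_1G'U_2U_2^T$ is a sum of two mutually orthogonal terms. Each has rank at most $r$ and spectral norm at most $\gamma/2$. Hence
$$\|G-\tfrac\gamma2Z\|_F\le\tfrac{1+\sqrt2}2\gamma\sqrt r+\delta_{\gamma/2}(G).$$
By optimality, $\frac2\gamma(P_0+G-\hat P_n^\gamma)$ is a subgradient at $\hat P_n^\gamma$. Monotonicity of subgradients gives
$$2\langle\hat P_n^\gamma-P_0,\hat P_n^\gamma-P\rangle\le2\langle G-\tfrac\gamma2Z,\hat P_n^\gamma-P\rangle\le\|G-\tfrac\gamma2Z\|_F^2+\|\hat P_n^\gamma-P\|_F^2.$$
The left side equals $\|\hat P_n^\gamma-P_0\|_F^2+\|\hat P_n^\gamma-P\|_F^2-E_r$. ∎

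*Proof of Theorem 2.* The map $\mathcal P$ preserves the Frobenius norm. Part (a) follows from Lemma 4 and (7) with $v=1/n_*$. Part (b) follows from Lemma 4 and Theorem 1(b),(c).

For (c), work on the event of Theorem 1(c). There, for a universal constant $C_1$ and all $s\ge1$,
$$N_s:=\sum_{j\le s}\sigma_j(D_n)^2\le2s\lambda_s^2+2\delta_{\lambda_s}(D_n)^2\le C_1\kappa^2(\omega\psi_s+\eta_\tau).$$
Set $N_0=0$, and take $A=3C_1$ in (P2). Let $P$ attain $E_r$, let $s=\operatorname{rank}\tilde P_n$, and let $\varepsilon=\|\tilde P_n-P_0\|_F$. Comparing the objective at $\tilde P_n$ and at $P$ gives
$$\varepsilon^2\le E_r+2\langle D_n,\tilde P_n-P\rangle+A\kappa^2\omega(\psi_r-\psi_s).$$
Since $\tilde P_n-P$ has rank at most $r+s$,
$$2\langle D_n,\tilde P_n-P\rangle\le2\sqrt{N_r+N_s}\,\big(\varepsilon+\sqrt{E_r}\big)\le\tfrac12\varepsilon^2+E_r+3(N_r+N_s).$$
The terms in $\psi_s$ cancel, and (c) follows. ∎

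Part (a) concerns the estimator of [15] itself, and the only change is the choice of $\gamma$. A high-probability version follows from Lemma 4 by taking $\gamma$ equal to twice the bound in Theorem 1(a). Part (c) reaches the pattern-dependent rate without knowledge of $r$.

## 5. MINIMAX RISK

We next show that no estimator improves on these rates. Put
$$\zeta_r=\min\Big\{1,\frac{n_*}{\min(rd_2,d)}\Big\}.$$

**Theorem 3.** *For every pattern with $n_*\ge1$ and every $3\le r\le d_1^2$,*
$$c\,\zeta_r\,\kappa^2\psi_r\le\mathcal M_r\le C\,\omega\,\kappa^2\psi_r .$$
*In particular, $\mathcal M_r\asymp\kappa^2\psi_r$ whenever $n_*\ge\min(rd_2,d)$.*

**Theorem 4.** *Let $1\le r\le d_1^2$, and assume one of the following.*

*(i) The pattern is fixed, and $1\le m\le n_{ab}\le Lm$ for all $a\ne b$.*

*(ii) The $\Gamma_t$ are i.i.d. and independent of the data, and each pair $a\neq b$ is jointly observed with probability $\pi>0$. In this case put $m=n\pi$ and $L=1$, and average the risk over the pattern.*

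*Then*
$$\frac cL\,\kappa^2\min\Big\{d,\frac{rd_2^2}m\Big\}\le\mathcal M_r\le C\kappa^2\min\Big\{d,\frac{rd_2^2}m\Big\}.$$

Case (ii) allows pairs that are never observed together. In the proofs we take $\kappa=1$ by scaling.

For $\Sigma,\Sigma'\succeq I/4$, the two Kullback–Leibler divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ add up to
$$\tfrac12\operatorname{tr}\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big]\le8\|\Sigma-\Sigma'\|_F^2 .$$
Apply this to the principal submatrices observed at each time. The laws of the data then satisfy
$$\mathrm{KL}(\mathbb P_\Sigma\|\mathbb P_{\Sigma'})\le8\sum_{a,b}\mathbb E[n_{ab}]\,(\Sigma-\Sigma')(a,b)^2.\tag{8}$$
This remains true if both matrices are padded with the same zero rows and columns. The next lemma is a form of Assouad's method [13].

**Lemma 5.** *Let $\Pi$ be a coordinate projection, and let $\Delta_j=\Pi\Delta_j\Pi$ be symmetric matrices with disjoint supports. For independent uniform signs $\epsilon_j$, put $\Delta_\epsilon=\sum_j\epsilon_j\Delta_j$ and $\Sigma_\epsilon=\Pi/2+\Delta_\epsilon$. Suppose that $\operatorname{rank}\mathcal P(\Sigma_\epsilon)\le r$ for all $\epsilon$, and that*
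$$\mathbb E\|\Delta_\epsilon\|_\infty\le\tfrac1{16},\qquad\sum_{a,b}\mathbb E[n_{ab}]\Delta_j(a,b)^2\le\tfrac1{64}\quad\text{for all }j.$$
*Then $\mathcal M_r\ge\frac14\sum_j\|\Delta_j\|_F^2$.*

*Proof.* Call $\epsilon$ good if $\|\Delta_\epsilon\|_\infty\le1/4$, in which case $\Sigma_\epsilon\in\mathcal F_r$. Fix $j$. By Markov's inequality, $\epsilon$ and its neighbor with the $j$th sign flipped are both good with probability at least $1/2$.

For such a pair, (8) and Pinsker's inequality bound the total variation distance by $1/2$. The two squared losses on the support of $\Delta_j$ add up to at least $2\|\Delta_j\|_F^2$ at every sample point. The two risks on that support therefore add up to at least $\|\Delta_j\|_F^2$.

Consequently, the risk on that support, multiplied by the indicator that $\epsilon$ is good, has average at least $\frac14\|\Delta_j\|_F^2$. Sum over $j$. ∎

*Proof of Theorem 3.* The upper bound is Theorem 2(b). For the lower bound, let $s=\lfloor(r-1)/2\rfloor\ge r/4$, and let $c_0$ be a small universal constant.

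*Rows and columns.* Take all unordered pairs $\{a,b\}$, with $a=b$ allowed, that have an entry in one of the $s$ heaviest rows of $V$. For each pair, let $\Delta_j$ equal $c_0\sqrt{\zeta_r/n_{ab}}$ at $(a,b)$ and $(b,a)$, and zero elsewhere. Take $\Pi=I$.

The matrix $\mathcal P(\Delta_\epsilon)$ is supported on the chosen rows $(i,k)$ and their mirror images $(k,i)$. Thus $\operatorname{rank}\mathcal P(\Sigma_\epsilon)\le2s+1\le r$. Each row of $\Delta_\epsilon$ has at most $\min(rd_2,d)$ nonzero entries, and each entry has square at most $c_0^2/\min(rd_2,d)\le c_0^2/d_2$. By (F1), $\mathbb E\|\Delta_\epsilon\|_\infty\le Cc_0$. Also $\sum_{a,b}n_{ab}\Delta_j(a,b)^2\le2c_0^2$. Lemma 5 gives
$$\mathcal M_r\ge c\,\zeta_r\varphi,\qquad\text{where }\varphi=\sum_{j\le r}R_j .$$
The same argument applies to the columns, since $d_1\le d_2$.

*The logarithmic term.* Fix $j$, and put $u=j/r$ and $\Lambda=rv_{(j)}\log(1+u)$. We must show that $\mathcal M_r\ge c\zeta_r\Lambda$. Two cases follow from the bound just proved.

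- If $u\le256$, the $j$ largest entries lie in at most $256r$ rows, so $\Lambda\le jv_{(j)}\le256\varphi$.
- If $\log(1+u)\le j/d_1^2$, then $\Lambda\le(r/d_1^2)\,jv_{(j)}\le\varphi$, since $V$ has $d_1^2$ rows.

In the remaining case, $u>256$ and $ur/d_1^2<\log(1+u)\le\sqrt u$. It follows that $r\log(1+u)\le r\sqrt u\le d_1^2\le d$. Also $\log(1+u)\le\log(1+d_2^4)\le4d_2$. Hence
$$\zeta_r\,r\log(1+u)\le4n_*.\tag{9}$$

At least $j/2$ unordered pairs satisfy $n_{ab}\le1/v_{(j)}$. From these, form $s$ disjoint groups of $q=\lfloor u\rfloor\ge256$ pairs. A word $z\in[q]^s$ selects one pair from each group. Let $\Delta_z$ be the symmetric matrix equal to
$$\beta=c_0\sqrt{\zeta_rv_{(j)}\log q}$$
on the selected pairs and zero elsewhere. It has at most $2s$ nonzero entries, and $\|\Delta_z\|_F^2\le4c_0^2$ by (9). For $c_0\le1/32$, the matrices $I/2+\Delta_z$ lie in $\mathcal F_r$ and dominate $I/4$. By (8), their pairwise divergences are at most $32c_0^2s\log q$.

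A Hamming ball of radius $s/2$ contains at most $2^sq^{s/2}$ words. Greedy selection thus gives at least $(\sqrt q/2)^s\ge q^{s/4}\ge4$ words at mutual distance at least $s/2$. The corresponding matrices are at squared Frobenius distance at least $s\beta^2$. By Fano's inequality, every test among them has worst-case error probability at least
$$1-\frac{32c_0^2s\log q+\log2}{(s/4)\log q}\ge\frac14 .$$
Therefore $\mathcal M_r\ge s\beta^2/16\ge c\zeta_r\Lambda$. ∎

*Proof of Theorem 4.* For the lower bound, let $q=\lfloor\sqrt r\rfloor$ and $\ell=\lfloor d_1/q\rfloor$. Let $\Xi$ be a symmetric matrix of order $qd_2$ with zero diagonal and independent uniform entries $\pm\beta$ above the diagonal, where
$$\beta^2=c_0^2\min\Big\{\frac1{L\ell m},\frac1{qd_2}\Big\}.$$
Take $\Sigma_\epsilon=I_\ell\otimes(I/2+\Xi)$, padded with zeros to order $d$. Splitting $I/2+\Xi$ into $q^2$ blocks of order $d_2$ writes $\Sigma_\epsilon$ as a sum of $q^2\le r$ Kronecker products.

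By (F1), $\mathbb E\|\Xi\|_\infty\le Cc_0$. Each sign controls $2\ell$ off-diagonal entries, and $2\ell Lm\beta^2\le2c_0^2$. For small $c_0$, Lemma 5 gives $\mathcal M_r\ge\frac18\ell(qd_2)^2\beta^2$. The lower bound follows because $q^2\ge r/4$ and $\ell q\ge d_1/2$.

For the upper bound, the zero estimator has risk at most $d$. In case (i) we have $n_*\ge m$, and Theorem 2(a) gives the other term. In case (ii) the zero estimator suffices if $m\le2$, since $d\le d_2^2$.

If $m>2$ in case (ii), replace the denominator in (2) by $\max(n_{ab},m/2)$. Given the pattern, these weights satisfy (4) with $v=2/m$, so (7) controls the centered error $D$. The conditional bias $B$ satisfies
$$|B(a,b)|\le|\Sigma_0(a,b)|\,\mathbf 1\{n_{ab}<m/2\}.$$
By Chebyshev's inequality this event has probability at most $4/m$. The same bound holds on the diagonal, because $n_{aa}\ge n_{ab}$. Thus $\mathbb E\|B\|_F^2\le4d/m$. Apply Lemma 4 with $\gamma=142d_2\sqrt{2/m}$, and use $\delta_{\gamma/2}(D+\mathcal P(B))\le\delta_{\gamma/2}(D)+\|B\|_F$. ∎

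Theorem 3 also shows that our spectral norm bound is sharp. If $\Sigma_0\in\mathcal F_3$, the best rank-3 approximation of $\hat P_n$ has an error of rank at most 6 and spectral norm at most $2\|D_n\|_\infty$. Hence $\mathcal M_3\le24\sup\mathbb E\|D_n\|_\infty^2$. For every pattern with $n_*\ge d_2$ we have $\zeta_3\ge1/3$ and $\omega\le2$, and therefore
$$\sup_{\|\Sigma_0\|_\infty\le\kappa}\mathbb E\|D_n\|_\infty^2\asymp\kappa^2\psi_1 .$$

## 6. EXAMPLES

We evaluate the bounds on three patterns, with $\kappa=1$.

*Uniform random misses.* Theorem 4(ii) covers entries lost independently at a common rate. It also covers the experiment in [15], where a fixed number of randomly chosen entries is deleted from each vector. For $d_1=d_2$, the minimax risk is $o(d)$ if and only if $n\gg r/\pi$, whatever the dimension. Even with $n_*\asymp n\pi$, the bound (1) is $o(d)$ only if both $n\gg r/\pi^2$ and $n\gg\sqrt{rd}/\pi$.

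*One unreliable sensor.* Suppose that one coordinate is seen only $m$ times and all others are always seen. Then $2d-1$ entries of $V$ equal $1/m$, and the rest equal $1/n$. The former lie in $2d_1-1$ rows, with order $d_2$ in each, and in $2d_2-1$ columns, with order $d_1$ in each. By (3),
$$\psi_r\asymp\frac{rd_2^2}n+\frac{\min(rd_2,d)}m .$$
This is the minimax rate when $r\ge3$ and $m\ge\min(rd_2,d)$. For fixed $m$, the bound (1) grows linearly in $n$. Even the sharp spectral norm bound would yield only $r\psi_1$, which is too large by a factor of order $r/d_1$ when $r>d_1$ and $n$ is large.

*The threshold in Theorem 3.* Let $q=\min(r,d_1-1)$ and $1\le m\le\min(rd_2,d)$, and let each vector reveal exactly two coordinates. Reveal each pair $\{(1,j),(k,l)\}$ with $2\le k\le q+1$ exactly $m$ times, and every other pair $d^2$ times. Then $n_*=m$ and $\psi_r\ge qd_2^2/m$, so $\zeta_r\psi_r\ge d_2/2$.

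Estimate the rarely seen entries by zero and the others by (2). The squared bias is at most $2d_2$, because each row of $\Sigma_0$ has length at most 1. The total variance is at most 2. Hence $\mathcal M_r\le3d_2\le6\zeta_r\psi_r$. The factor $\zeta_r$ is therefore attained, and the relation $\mathcal M_r\asymp\psi_r$ fails for this pattern when $n_*\ll\min(rd_2,d)$.

## 7. CONCLUSIONS

We have identified $\kappa^2\psi_r$ as the minimax SE rate for a sum of $r\ge3$ Kronecker products, under every pattern with $n_*\ge\min(rd_2,d_1d_2)$. Generalized PRLS attains this rate with a pattern-dependent regularization parameter. A rank-penalized variant attains it in probability without knowing $r$. For balanced patterns, the rate is determined at every rank and sample size.

For unbalanced patterns with $r\le2$, or with $n_*$ below the threshold, our upper bounds remain valid, but we do not claim that they are optimal. All our bounds are worst-case over $\|\Sigma_0\|_\infty\le\kappa$. They do not exploit the decay of eigenvalues, as [11] does for complete data.
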